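\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fb}{\overline{\mathbb{F}}_q}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathfrak{U}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}

\title{Controllability of networked identical MIMO systems on almost all graphs:\\ the exact number of driver nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers $N$ identical multi-input/multi-output (MIMO) linear time-invariant nodes $(A,B,C)$, joined by an inner coupling matrix $H$ and scalar edge weights, and asks how many of them must receive external inputs. We attach to $(A,B,HC)$ an explicit rational number $\rho$ and prove the following: 1) on every directed and weighted topology, controllability requires that $(A+zHC,B)$ be controllable for some scalar $z$ and that at least $\max\{1,\lceil\rho N\rceil\}$ nodes be driven; 2) for fixed node matrices and a prescribed driver set, these conditions are sufficient with probability tending to one as $N\to\infty$, when the topology is the adjacency matrix of a directed or undirected Erd\H{o}s--R\'enyi graph with fixed edge probability in $(0,1)$; 3) if $(A,C)$ is observable and $B\ne0$, then for almost every $H$ one driver suffices on such graphs, even if $(A,B)$ is uncontrollable. In particular, whenever the condition on $(A+zHC,B)$ holds and $N$ is large, the bound is the exact minimum over all weighted topologies, and almost every unweighted graph attains it.
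\end{abstract}

\section{Introduction}

A basic question about a network of dynamical systems is how many of its nodes have to be driven in order to control all of them. For one-dimensional nodes with generic edge weights, structural controllability \cite{Lin} reduces the question to matchings and reachability in the graph \cite{LSB}.

Wang, Chen, Wang and Tang \cite{WCWT} showed that higher-dimensional MIMO nodes behave differently. Controllable and observable nodes on a controllable topology can form an uncontrollable network, and uncontrollable nodes can form a controllable one. They concluded that controllability does not split into a condition on the node and a condition on the topology, and they gave exact criteria for single-input/single-output (SISO) nodes. Their examples raise three questions. Which nodes can be assembled into a controllable network? How many drivers does this take? How carefully must the topology be matched to the node?

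Later work gives rank and eigenvector tests for a given topology \cite{HDC,TT,XR}. Graph criteria with generic weights are known for SISO nodes \cite{CK}, and for diffusively coupled MIMO nodes when no eigenvalue stays fixed as the coupling gain varies \cite{ZXZ}. The closest result on the number of drivers is due to Xue and Roy \cite{XR}, who call such fixed eigenvalues network-invariant modes. For diagonalizable topologies and coupling through the input matrix, they showed that an invariant mode forces at least $N/p$ drivers, where $p$ is the number of inputs per node, and that certain invariant modes force all $N$. These bounds are not sharp in general (Example \ref{ex2}). Random graphs have been studied for one-dimensional nodes. Godsil's conjecture that almost all graphs are controllable was proved in \cite{OT}, and control from one node follows from \cite{NTV} for graphs and from \cite{LO} for digraphs.

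This paper answers the three questions for large networks of identical nodes with arbitrary fixed node matrices: 1) a node can be assembled into a controllable network if and only if $(A+zHC,B)$ is controllable for some scalar $z$; 2) for such a node and all large $N$, the least number of drivers over all weighted topologies is exactly $\max\{1,\lceil\rho N\rceil\}$, with $\rho$ given by (\ref{rho}); 3) almost every unweighted graph, directed or undirected, attains this minimum from a prescribed driver set. Thus the dependence between node and topology found in \cite{WCWT} affects, for each fixed node and driver set, a vanishing proportion of graphs.

The proofs work modulo a large prime. For the invariant modes, we decompose the node into stable pieces, as in the representation theory of quivers \cite{King}, and count null vectors by Wood's moment method \cite{Wood1,Wood2}. Crawley-Boevey \cite{CB} proved a related asymptotic formula for generic representations. Here the weights are $0$ or $1$ and the threshold is exact.

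For the other modes, we need that no two eigenvalues of the graph satisfy a fixed polynomial relation. For centered symmetric random matrices, the relation $\lambda+\mu=0$ was excluded by Luh, O'Rourke and Shearer \cite{LOS}, and Han \cite{Han} obtained general quantitative two-point bounds. For matrices with i.i.d.\ integer entries, Eberhard \cite{Eb} used reduction modulo primes to prove stronger statements on the Galois group, in general under the extended Riemann hypothesis. We give an unconditional proof of the statement needed here, for both kinds of adjacency matrix. It uses decoupling and a corank process as in \cite{CTV}, and an auxiliary polynomial in the spirit of \cite{Step}.

Section \ref{prelim} gives the model, the definition of $\rho$ and three examples. Section \ref{main} contains the theorems and their proofs. Section \ref{concl} discusses their scope.

\section{Preliminaries and the networked system}\label{prelim}

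\subsection{Preliminaries}

The spectrum of $A$ is written $\sigma(A)$, and the corank of a square matrix is the dimension of its kernel. The letter $q$ denotes an odd prime, and $\Fb$ is the algebraic closure of $\Fq$. The degree of an element of $\Fb$ is its degree over $\Fq$. For $x\in\Fq$, put $\ee(x)=\exp(2\pi\sqrt{-1}\,x/q)$.

Fix $0<\theta<1$ and let $\eta=\min\{\theta,1-\theta\}$. A \emph{random topology} is an $N\times N$ matrix $L=[\beta_{ij}]$ with zero diagonal, whose other entries equal $1$ with probability $\theta$ and $0$ otherwise. In the directed model these entries are independent. In the undirected model $L$ is symmetric and the entries above the diagonal are independent. All results hold for both models. The choice $\theta=1/2$ gives the uniform distribution on labelled digraphs or graphs.

An event holds \emph{with high probability} (whp) if its probability tends to one as $N\to\infty$. In asymptotic estimates $N$ is large, while $\theta$, $q$ and the node are fixed. We let $q$ tend to infinity only afterwards. There is $c_0=c_0(q,\theta)>0$ with
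\begin{equation}\label{bit}
|\EE\,\ee(x\beta_{12})|\le e^{-c_0}\qquad\text{for all } x\in\Fq\setminus\{0\}.
\end{equation}

The first lemma is a vector form of an observation of Odlyzko \cite{Od}.

\begin{lemma}\label{odl}
Let $\xi_1,\dots,\xi_k$ be independent random vectors in an $h$-dimensional space, each lying in any given proper affine subspace with probability at most $1-\tau$. A linear map $\sum_i\Lambda_i\xi_i$ of rank $d$ takes any given value with probability at most $(1-\tau)^{d/h}$.
\end{lemma}

\begin{proof}
Put $V_i=\sum_{j\le i}\im\Lambda_j$. At least $d/h$ indices satisfy $V_i\ne V_{i-1}$. Reveal the vectors in decreasing order. At each such index, the equation taken modulo $V_{i-1}$ confines $\xi_i$ to a proper affine subspace determined by the vectors already revealed.
\end{proof}

\begin{lemma}[Vu, Wood and Wood \cite{VWW}]\label{vww}
Let $\mathcal R$ be a finitely generated subring of $\CC$, and let finitely many nonzero elements of $\mathcal R$ be given. For infinitely many primes $q$, there is a ring homomorphism $\mathcal R\to\Fq$ that sends none of them to zero.
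\end{lemma}

\subsection{The networked system model}

We use the model of \cite{WCWT},
\begin{equation}\label{sys}
\dot x_i=Ax_i+\sum_{j=1}^N\beta_{ij}HCx_j+\delta_iBu_i,\qquad i=1,\dots,N,
\end{equation}
with $A\in\RR^{n\times n}$, $B\in\RR^{n\times p}$, $C\in\RR^{m\times n}$, $H\in\RR^{n\times m}$ and $\delta_i\in\{0,1\}$. Write $F=HC$, and call $(A,B,F)$ the \emph{node}. The \emph{driver set} is $\UU=\{i:\delta_i=1\}$, and $M=|\UU|$. With $L=[\beta_{ij}]$ and $\Delta=\diag(\delta_1,\dots,\delta_N)$, the state and input matrices are
\[
\Phi=I_N\otimes A+L\otimes F,\qquad \Psi=\Delta\otimes B .
\]
By the Popov--Belevitch--Hautus (PBH) test \cite{Hautus}, system (\ref{sys}) is controllable if and only if, for every $s\in\CC$, the equations
\begin{equation}\label{pbh}
\alpha_i(sI-A)=\sum_j\beta_{ji}\alpha_jF\quad(1\le i\le N),\qquad \alpha_iB=0\quad(i\in\UU)
\end{equation}
have only the zero solution in row vectors $\alpha_i\in\CC^{1\times n}$.

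Call the node \emph{admissible} if $(A+zF,B)$ is controllable for some $z\in\CC$. Following \cite{XR}, call $s$ an \emph{invariant mode} if $s\in\sigma(A+zF)$ for every $z$. For a subspace $W\subseteq\CC^p$ of input directions, define
\[
\kappa(s,W)=n-\max_{z\in\CC}\dim\big(\im(sI-A-zF)+BW\big).
\]
This is the rank that remains missing at $s$, whatever the coupling gain, when only the inputs in $W$ are used. It vanishes unless $s$ is an invariant mode. The \emph{driver density} of the node is
\begin{equation}\label{rho}
\rho=\max_{s\in\sigma(A)}\ \max_{W\subsetneq\CC^p}\ \frac{\kappa(s,W)}{p-\dim W}.
\end{equation}
It is rational with denominator at most $p$, and it is zero exactly when there is no invariant mode. For an admissible node $\kappa(s,\CC^p)=0$, so $\kappa(s,W)\le p-\dim W$ and $\rho\le1$.

\subsection{Some examples}

\begin{example}\label{ex1}
The arXiv version of \cite{WCWT} controls a three-node cycle with one driver, using the uncontrollable and unobservable node with
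\[
A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\0&0&0&1\end{bmatrix},\quad
B=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\\0&0&0\end{bmatrix},\quad
F=\begin{bmatrix}0&0&1&0\\0&0&0&0\\0&0&0&0\\0&1&0&0\end{bmatrix}.
\]
The pair $(A+F,B)$ is controllable. Since $\det(sI-A-zF)=s(s^3-s^2-z)$, the only invariant mode is $0$. Its left eigenvector is $\xi=(-z,z^2,-1,1)$, and $\xi Bw$ is a nonzero polynomial for every $w\ne0$. Hence $\rho=1/3$. By the theorems below, no network of these nodes can use fewer than $\lceil N/3\rceil$ drivers, and that number suffices on almost every graph.
\end{example}

The maximum over $W$ in (\ref{rho}) cannot be omitted.

\begin{example}\label{ex2}
For $k\ge2$, take $B=I_k$, $Ae_j=-e_{j+1}$ and $Fe_j=e_j$ for $j<k$, and $Ae_k=Fe_k=0$. The only invariant mode is $0$, with left eigenvector $(1,z,\dots,z^{k-1})$. Consider the direct sum of the nodes with $k=2$ and $k=3$, so that $p=5$. Counting eigenvectors and inputs as in \cite{XR} gives $M\ge2N/5$, which corresponds to $W=0$. Taking for $W$ the inputs of the second summand gives the ratio $1/2$. No nonzero constant vector lies in all the images, or in all the left kernels, of the matrices $A+zF$. So $\kappa(0,W)\le1$ for $W\ne0$, and $\kappa(0,W)=0$ for $\dim W=4$. Thus $\rho=1/2$.
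\end{example}

Relations between eigenvalues of $L$ can obstruct control even when $\rho=0$.

\begin{example}\label{ex3}
Let $A=0$, $F=\diag(1,-1)$ and $B=(1,1)^T$. The node is admissible and $\rho=0$, although $(A,B)$ is uncontrollable. Here $\Phi$ is similar to $\diag(L,-L)$, so one driver is insufficient whenever $L$ and $-L$ share an eigenvalue. This happens on every bipartite graph, even if $(L,\Delta)$ is controllable.
\end{example}

\section{Main Results}\label{main}

Throughout this section, put
\[
M_N=\max\{1,\lceil\rho N\rceil\}.
\]

\subsection{A general network topology}

\begin{thm}\label{nec}
Let $L$ be any real $N\times N$ matrix. If system (\ref{sys}) is controllable, then the node is admissible and $M\ge M_N$.
\end{thm}

\begin{proof}
Let $vL=\lambda v$ with $v\ne0$. If $\xi(A+\lambda F)=s\xi$ and $\xi B=0$, then $v\otimes\xi$ solves (\ref{pbh}), so $\xi=0$. Hence $(A+\lambda F,B)$ is controllable. Also $M\ge1$.

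Fix $s$ and $W$. If $L$ is diagonalizable over $\CC$, diagonalizing it gives
\[
\dim\big(\im(sI-\Phi)+\CC^N\otimes BW\big)\le N\big(n-\kappa(s,W)\big).
\]
This is a closed condition on $L$, and diagonalizable matrices are dense, so it holds for every $L$. Adding $\im\Psi$ raises the dimension by at most $M(p-\dim W)$. By the PBH test, the resulting dimension is $Nn$. Therefore $M(p-\dim W)\ge N\kappa(s,W)$, and $M\ge\rho N$.
\end{proof}

\subsection{Almost all topologies}

The main theorem says that these necessary conditions are sufficient on almost every graph.

\begin{thm}\label{suf}
Fix an admissible node and $0<\theta<1$. For each $N$, prescribe a driver set with $M\ge M_N$. Then system (\ref{sys}) on a random topology, directed or undirected, is controllable whp.
\end{thm}

It rests on two results, proved in Subsections \ref{inv} and \ref{res}.

\begin{thm}\label{fixed}
Fix an admissible node with $0<\rho<1$ and a number $s\in\CC$. Prescribe a driver set with $M=\lceil\rho N\rceil$. On a random topology, whp (\ref{pbh}) has only the zero solution.
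\end{thm}

\begin{thm}\label{nonres}
Fix a nonzero $P\in\CC[z,w]$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of a random topology $L$, with algebraic multiplicity. Then whp $P(\lambda_i,\lambda_j)\ne0$ for all $i\ne j$, and no left eigenvector of $L$ vanishes at node $N$.
\end{thm}

The assertion about eigenvectors and the case $P=z-w$ are known \cite{NTV,LO}. The proof below includes them.

\begin{proof}[Proof of Theorem \ref{suf}]
Adding drivers preserves controllability, and the law of $L$ is invariant under relabelling. So assume that $M=M_N$ and that node $N$ is a driver. Write
\[
\det(sI-A-zF)=g_0(s)g_1(s,z),
\]
where both factors are monic in $s$ and $g_1$ has no factor of the form $s-s_0$. The roots of $g_0$ are the invariant modes. Let $P_1(z,w)$ be the resultant in $s$ of $g_1(s,z)$ and $g_1(s,w)$, with $P_1=1$ if $g_1=1$. This polynomial is nonzero: for fixed $z$, each root of $g_1(\cdot,z)$ is a root of $g_1(\cdot,w)$ for only finitely many $w$. By admissibility, the controllability matrix of $(A+zF,B)$ has an $n\times n$ minor $P_2(z)\not\equiv0$.

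Apply Theorem \ref{nonres} to $P=(z-w)P_1(z,w)P_2(z)$. Whp $L$ has a basis of left eigenvectors $v_i$, none vanishing at node $N$, and all pairs $(A+\lambda_iF,B)$ are controllable. Every solution of (\ref{pbh}) then has the form $\sum_iv_i\otimes\xi_i$, where
\[
\xi_i(sI-A-\lambda_iF)=0,\qquad \sum_i v_i\Delta\otimes\xi_iB=0 .
\]
Moreover, $\xi_iB=0$ implies $\xi_i=0$.

If $s$ is not invariant, at most one $\xi_i$ is nonzero, because $P_1(\lambda_i,\lambda_j)\ne0$ for $i\ne j$. Since $v_i\Delta\ne0$, the solution is zero.

It remains to consider the invariant modes, of which there are at most $n$. If $\rho=0$, there are none. If $\rho=1$, then $\Delta=I$, and independence of the $v_i$ gives $\xi_iB=0$ for all $i$. If $0<\rho<1$, apply Theorem \ref{fixed} at each of them.
\end{proof}

\begin{corollary}
For every admissible node there is $N_0$ such that, for $N\ge N_0$, the least number of drivers over all directed and weighted topologies is exactly $M_N$. If $\rho>0$, it is attained by unweighted undirected graphs whose components have size bounded independently of $N$.
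\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{nec} and the undirected case of Theorem \ref{suf}. For the second, choose $N_1\ge N_0$ with $\rho N_1$ an integer. For $N\ge N_1$, take disjoint optimal networks, one of size in $[N_1,2N_1)$ and the others of size $N_1$. Together they use $\lceil\rho N\rceil$ drivers.
\end{proof}

When the inner coupling can be chosen, controllability of the isolated node plays no role.

\begin{corollary}
For given $(A,B,C)$, the following are equivalent:
\begin{enumerate}[(i)]
\item $B\ne0$ and $(A,C)$ is observable;
\item for every fixed $H$ outside a proper algebraic subset of $\RR^{n\times m}$, system (\ref{sys}) on a random topology is whp controllable from one prescribed driver;
\item for some $H$, there are arbitrarily large controllable networks with one driver.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (i). If $(A+HC,B)$ is controllable and $\sigma(A+HC)\cap\sigma(A)=\emptyset$, then the node is admissible and $\rho=0$. These two conditions fail on an algebraic set of matrices $H$. By Theorem \ref{suf}, one $H$ satisfying them therefore proves (ii).

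By the dual of Heymann's lemma \cite{Hey}, there are $A_0=A+H_0C$ and a row $c$ of $C$ with $(A_0,c)$ observable. Let $b$ be a nonzero column of $B$. The polynomial $c\operatorname{adj}(sI-A_0-hc)b$ does not depend on $h\in\RR^n$, and it is nonzero by observability. Choose $h$ so that $\sigma(A_0+hc)$ avoids its roots and $\sigma(A)$. The transfer function $c(sI-A_0-hc)^{-1}b$ then has no cancellation, so $(A_0+hc,b)$ is controllable.

Clearly (ii) implies (iii). If (iii) holds, then $B\ne0$, and $\rho=0$ by Theorem \ref{nec}. An unobservable eigenvalue of $(A,C)$ would be an invariant mode, so (i) follows.
\end{proof}

\subsection{Invariant modes}\label{inv}

To prove Theorem \ref{fixed}, we put (\ref{pbh}) in a form that passes to subspaces and quotients. A \emph{datum} consists of linear maps $a,f:V\to V'$ and $b:V\to V''$ between finite-dimensional spaces. A \emph{solution} is a vector $x\in V^N$ with
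\begin{equation}\label{sol}
ax_i=\sum_j\beta_{ji}fx_j\quad(1\le i\le N),\qquad bx_i=0\quad(i\in\UU).
\end{equation}
With $\rho\in(0,1)$ fixed as in the theorem, define the \emph{excess} of a subspace $U\subseteq V$ by
\[
\ex(U)=\dim U-\dim(aU+fU)-\rho\dim bU .
\]
A negative excess is at most $-1/p$. Call the datum \emph{semistable} if $\ex(U)\le0$ for all $U$, and \emph{stable} if in addition $\ex(U)<0$ for $0\ne U\ne V$. In these two definitions, subspaces are taken over the algebraic closure of the ground field.

\begin{lemma}\label{pieces}
There is a finite list of stable complex data with $\dim V\le n$, depending only on the node and on $s$, such that if (\ref{pbh}) has a nonzero solution, then so does one datum in the list.
\end{lemma}

\begin{proof}
Equations (\ref{pbh}) are those of the datum with $V=\CC^{1\times n}$, $a\xi=\xi(sI-A)$, $f\xi=\xi F$ and $b\xi=\xi B$. Given $U$, let $W\subseteq\CC^p$ be the annihilator of $bU$. For every $z$, the kernel of $a-zf:U\to aU+fU$ annihilates $\im(sI-A-zF)+BW$. Hence
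\[
\dim U-\dim(aU+fU)\le\kappa(s,W)\le\rho(p-\dim W)=\rho\dim bU,
\]
where admissibility covers the case $W=\CC^p$. So this datum is semistable.

Suppose a semistable datum has $\ex(U)=0$ with $0\ne U\ne V$. Its restriction to $U$ is semistable. So is the quotient datum on $V/U$, $V'/(aU+fU)$ and $V''/bU$, because $U_1/U$ has excess $\ex(U_1)-\ex(U)$. A nonzero solution either lies in $U^N$ or projects to a nonzero solution of the quotient. Induction on $\dim V$ gives the list.
\end{proof}

\begin{lemma}\label{facts}
A stable datum over $\Fq$ has the following properties.
\begin{enumerate}[(i)]
\item $\ker a\cap\ker f=0$.
\item If $f\ne0$, then $\ker f\cap\ker b=0$.
\item If $\ex(V)=0$ and $aV\subseteq fV$, then for each nonzero alternating form $\omega$ on $fV$, the function $x\mapsto\omega(fx,ax)$ is not identically zero.
\end{enumerate}
\end{lemma}

\begin{proof}
The subspace in (i) has excess at least $1-\rho$ times its dimension. The subspace in (ii) is proper and has nonnegative excess. So both are zero.

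If the function in (iii) vanishes, then $\omega(fx,ay)+\omega(fy,ax)=0$ for all $x,y$. Let $R$ be the radical of $\omega$, and put $U=f^{-1}(R)\ne V$. The identity gives $aU\subseteq R$. Thus
\[
\dim U-\dim(aU+fU)=\dim\ker f=\dim V-\dim fV,
\]
so $\ex(U)\ge\ex(V)=0$ and $U=0$. Then $f$ is injective, and $\ex(V)=0$ forces $b=0$. An eigenvector of $f^{-1}a$ over $\Fb$ spans a line of excess zero. Hence $\dim V=1$, which contradicts $\omega\ne0$.
\end{proof}

The next lemma is a form of Wood's estimate for codes \cite{Wood1,Wood2}. We include a proof.

\begin{lemma}\label{code}
Fix $\gamma>0$ and a nonzero finite $\Fq$-space $\mathcal W$. Let $\Omega$ be the space of alternating forms on $\mathcal W$ in the undirected model, and let $\Omega=\{0\}$ in the directed model. Let $G$ be a set of nodes and let $u_i,t_i\in\mathcal W$ for $i\in G$. Suppose that, for every proper subspace of $\mathcal W$, at least $\gamma N$ indices $i$ have $u_i$ outside it. Then, uniformly in $G$, $u$ and $t$,
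\[
\PP\Big(\sum_{j\in G}\beta_{ji}u_j=t_i\ \text{for all } i\in G\Big)
=|\mathcal W|^{-|G|}\Big(\sum_{\omega\in\Omega}\ee\Big(-\sum_{i\in G}\omega(u_i,t_i)\Big)+o(1)\Big).
\]
\end{lemma}

\begin{proof}
By Fourier inversion, the probability equals
\[
|\mathcal W|^{-|G|}\sum_{y\in(\mathcal W^*)^G}\ee\Big(-\sum_iy_i(t_i)\Big)\,\EE\,\ee\Big(\sum_{i,j}\beta_{ji}y_i(u_j)\Big).
\]
The independent entries of $L$ have coefficients $y_i(u_j)$ in the directed model and $y_i(u_j)+y_j(u_i)$ in the undirected model. The vectors $y_i=\omega(u_i,\cdot)$ with $\omega\in\Omega$ make all coefficients zero and give the main term. Call them special. Subtracting a special vector does not change the coefficients.

We claim that if $y$ is at Hamming distance $d$ from the special vectors, then at least $cdN$ coefficients are nonzero, for a constant $c>0$. In the directed model there are at least $d(\gamma N-1)$. In the undirected model with $d\le\gamma N/2$, subtract the nearest special vector. For each of the $d$ nonzero entries $y_i$, at least $\gamma N/2$ indices $j$ then have $y_j=0$ and $y_i(u_j)\ne0$.

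Now let $d>\gamma N/2$. Call a pair $(u,y)\in\mathcal W\oplus\mathcal W^*$ popular if it equals $(u_i,y_i)$ for at least $\gamma N/(2|\mathcal W|^2)$ indices. At most $\gamma N/2$ indices carry unpopular pairs, so the span $\Lambda$ of the popular pairs projects onto $\mathcal W$. If two popular pairs, possibly equal, satisfy $y(u')+y'(u)\ne0$, then at least a constant times $N^2$ coefficients are nonzero. Otherwise this bilinear form vanishes on $\Lambda$. Then $\Lambda$ contains no pair $(0,y)$ with $y\ne0$, so it is the graph of $u\mapsto\omega(u,\cdot)$ for an alternating $\omega$. This would give $d\le\gamma N/2$. The claim follows.

By (\ref{bit}), the terms that are not special have total modulus at most $|\Omega|\sum_{d\ge1}(N|\mathcal W|)^de^{-c_0cdN}=o(1)$.
\end{proof}

\begin{lemma}\label{moment}
For a stable datum over $\Fq$ with $\dim V\le n$ and $M=\lceil\rho N\rceil$, the expected number of nonzero solutions is at most $1+o(1)$.
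\end{lemma}

\begin{proof}
If $f=0$, there are none by Lemma \ref{facts}(i). Assume $f\ne0$, and fix a small $\gamma>0$. Below, $\varepsilon$ denotes constants that tend to zero with $\gamma$.

For each $x\in V^N$, choose a minimal subspace $U$ such that
\[
E=\{i:x_i\notin U\}\quad\text{satisfies}\quad|E|\le\gamma N\codim U .
\]
Let $G$ be the complement of $E$. Then $|E|\le n\gamma N$, and there are at most $e^{\varepsilon N}$ choices of $U$, $E$ and $(x_i)_{i\in E}$. By minimality, every proper subspace of $U$ misses $x_i$ for at least $\gamma N$ indices $i\in G$. So Lemma \ref{code} applies to $u_i=fx_i$, $i\in G$, in the space $fU$, if that space is nonzero.

\emph{Solutions with $fU=0$.} By Lemma \ref{facts}(i), a nonzero solution is determined by $L$ and the nonzero vector $u=(fx_j)_j$. This vector has at most $n\gamma N$ nonzero entries. For each driver $i$ outside its support, Lemma \ref{facts}(ii) gives $x_i=0$, and hence $\sum_j\beta_{ji}u_j=0$. For fixed $u$ these events are independent, each of probability at most $1-\eta$. The contribution is at most $e^{\varepsilon N}(1-\eta)^{(\rho-n\gamma)N}$, which is $o(1)$ for small $\gamma$.

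\emph{Solutions with $fU\ne0$.} Fix $U$, $E$ and $(x_i)_{i\in E}$, and condition on the edges between $E$ and $G$. For $i\in G$, equation (\ref{sol}) reads
\[
\sum_{j\in G}\beta_{ji}fx_j=ax_i-\sum_{j\in E}\beta_{ji}fx_j .
\]
The right side must lie in $fU$. This confines $x_i$ to one coset of $U'=U\cap a^{-1}(fU)$, and to one coset of $U'\cap\ker b$ if $i$ is a driver. By Lemma \ref{code}, each choice of $(x_i)_{i\in G}$ belonging to this $U$ satisfies the equations with probability $O(|fU|^{-|G|})$. The total contribution of $U$ is thus at most
\[
e^{\varepsilon N}q^{N\zeta},\qquad \zeta=\dim U'-\dim fU-\rho\dim bU' .
\]
Since $aU'+fU'\subseteq fU$, we have $\zeta\le\ex(U')$. Also $\zeta\le-1$ if $U'=0$. By stability, $\zeta\le-1/p$ unless $U'=V$ and $\ex(V)=0$. Apart from this case, the contribution is $o(1)$ for small $\gamma$.

\emph{The remaining case.} Now $U=V$, $E=\emptyset$, $aV\subseteq fV$ and $\ex(V)=0$. The space $\mathcal X=\{x\in V^N:bx_i=0\text{ for }i\in\UU\}$ has size $q^{N\dim V-M\dim bV}\le|fV|^N$. The sum over $\omega$ in Lemma \ref{code} is a character sum over a group, so it is nonnegative. We may therefore extend the sum over $x$ to all of $\mathcal X$. This bounds the contribution by
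\[
\sum_{\omega\in\Omega}\Big|\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\prod_{i=1}^N\ee\big(-\omega(fx_i,ax_i)\big)\Big|+o(1).
\]
The term $\omega=0$ equals $1$. For $\omega\ne0$, the average factors over the nodes. By Lemma \ref{facts}(iii), each undriven node contributes the same factor of modulus less than one. Since $N-M\to\infty$, these terms are $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
By Lemma \ref{pieces}, it suffices to treat one stable complex datum. Choose bases, and let $\mathcal R$ be the ring generated by the entries of $a$, $f$ and $b$. Stability is a first-order property of these entries. By quantifier elimination for algebraically closed fields, it is equivalent in all characteristics to one Boolean combination of integer polynomial equations. Apply Lemma \ref{vww} to the nonzero values that these polynomials take at our datum. For infinitely many $q$, we obtain a homomorphism $\mathcal R\to\Fq$ under which the datum remains stable.

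If (\ref{sol}) has a nonzero complex solution, the minors that test injectivity of this linear system vanish in $\mathcal R$. The reduced system then has a nonzero solution over $\Fq$, and hence at least $q-1$ of them. By Lemma \ref{moment} and Markov's inequality, this has probability at most $(1+o(1))/(q-1)$. Let $N\to\infty$, and then $q\to\infty$.
\end{proof}

\subsection{Relations between eigenvalues}\label{res}

We now prove Theorem \ref{nonres}. Let $L_k$ be the leading $k\times k$ block of $L$, reduced modulo $q$, where $N/2\le k\le N$. Put $\chi_k(t)=\det(tI-L_k)$ and $R_k(t)=(tI-L_k)^{-1}$. Then
\begin{equation}\label{schur}
L_{k+1}=\begin{bmatrix}L_k&y\\x^T&0\end{bmatrix},\qquad \chi_{k+1}=\chi_k\cdot(t-x^TR_ky),
\end{equation}
where $x=y$ in the undirected model. Call $L_k$ \emph{tame} if, over $\Fb$, every eigenvalue has geometric multiplicity at most $\log^2N$, and every left or right eigenvector has at least $\sqrt N$ nonzero entries.

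\begin{lemma}\label{tame}
Whp all $L_k$ with $N/2\le k\le N$ are tame.
\end{lemma}

\begin{proof}
Suppose an eigenvector has support $E$ with $|E|<\sqrt N$. Then the block of $L_k$ or $L_k^T$ with rows outside $E$ and columns in $E$ annihilates a nonzero vector, which can be taken over $\Fq$. There are $e^{o(N)}$ choices of $E$ and this vector, and each succeeds with probability at most $(1-\eta)^{k-\sqrt N}$.

Next suppose $\lambda I-L_k$ has corank $c\ge2$. Choose an invertible submatrix of order $k-c$, with rows $J_1$ and columns $J_2$. In the symmetric case we can take $J_1=J_2$. Let $E$ consist of all but one of the indices outside $J_1$. Deleting the rows and columns in $E$ lowers the corank by at most $c-1$, so $\lambda$ is an eigenvalue of the remaining block.

Condition on all independent entries except those occurring in $E\times J_2^c$. This fixes the remaining block, and leaves at most $N$ choices of $\lambda$. For each choice, the vanishing of the Schur complement determines the unrevealed entries, of which at least $\binom c2$ are independent. So corank $c$ occurs with probability at most $N^{2c+1}(1-\eta)^{\binom c2}$. Sum over $c>\log^2N$ and over $k$.
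\end{proof}

Put $d_0=\lceil N^{1/3}\rceil$ and $\tau=1/\log^2N$.

\begin{lemma}\label{equi}
Fix a tame $L_k$ and a monic $g\in\Fq[t]$ coprime to $\chi_k$. Let $X,Y$ be random $k\times h$ matrices over $\Fq$, with $h\le\log^2N$, that are independent in the directed model and equal in the undirected model. Suppose each has independent rows, and each row lies in any given proper affine subspace with probability at most $1-\tau$. Let $\Gamma=(\Gamma_{ab})_{a\le b}$ be the coefficients of the quadratic form $u\mapsto u^TX^TR_k(t)Yu$. Then, for large $N$:
\begin{enumerate}[(i)]
\item if $\deg g\le\sqrt N$, then $\Gamma$ modulo $g$ is within $e^{-N^{3/4}}$ of uniform in total variation;
\item if $h=1$ and $\deg g\ge d_0$, then $\Gamma$ modulo $g$ takes each value with probability at most $q^{2-d_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a linear functional $\ell$ on $\Fq[t]/(g)$, let $Q_\ell$ be obtained by applying $\ell$ to the entries of $R_k$. Write $(g(t)-g(z))/(t-z)=\sum_jg_j(t)z^j$. The $g_j$ form a basis of $\Fq[t]/(g)$, and $R_k\equiv-\sum_jg_j(t)L_k^j\,g(L_k)^{-1}$ modulo $g$. Hence
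\[
Q_\ell=u_\ell(L_k)\,g(L_k)^{-1},
\]
where $\ell\mapsto u_\ell$ is a linear bijection onto the polynomials of degree less than $\deg g$. By tameness, $u(L_k)$ has corank at most $\deg u\cdot\log^2N$ for every nonzero polynomial $u$.

Call a matrix \emph{nearly diagonal} if it differs from a diagonal matrix over $\Fq$ by a matrix of rank at most $N/(10q^2)$. We need two observations.

If $\deg g\le\sqrt N$ and $\ell\ne0$, then $Q_\ell$ is not nearly diagonal. Otherwise some $c\in\Fq$ occurs at least $k/q$ times in the diagonal matrix, and $Q_\ell-cI$ has corank at least $k/q-N/(10q^2)$. But $Q_\ell-cI=(u_\ell-cg)(L_k)g(L_k)^{-1}$ has corank $o(N)$.

If $\deg g\ge d_0$, at most $q$ of the $q^{d_0}$ functionals with $\deg u_\ell<d_0$ give nearly diagonal matrices. Otherwise two independent ones do. Some pair of diagonal values then occurs at least $k/q^2$ times, so a nontrivial combination of the two matrices has corank at least $k/q^2-N/(5q^2)$. This corank must again be $o(N)$.

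Now take functionals $\ell_{ab}=\ell_{ba}$, and suppose that one of the matrices $Q=Q_{\ell_{ab}}$ is not nearly diagonal. We claim that
\begin{equation}\label{bias}
\Big|\EE\,\ee\Big(\sum_{a\le b}\ell_{ab}(\Gamma_{ab})\Big)\Big|\le\exp(-N/\log^7N).
\end{equation}
Choose disjoint index sets $J_1,J_2$ of maximal size such that $Q_{J_1J_2}$ is invertible. By maximality, its Schur complement is diagonal on the indices outside $J_1\cup J_2$. So $Q$ differs from a diagonal matrix by rank at most $5|J_1|$, and $|J_1|\ge N/(50q^2)$.

Let $X_i,Y_j$ denote rows, and let $S_{ij}$ be the $h\times h$ matrix with entries $\ell_{ab}((R_k)_{ij})$. The phase in (\ref{bias}) is $\sum_{i,j}X_iS_{ij}Y_j^T$. Condition on all rows except $X_i$, $i\in J_1$, and $Y_j$, $j\in J_2$. Up to terms depending on only one of these two families, the phase is $c\sum_{i\in J_1,j\in J_2}X_iS_{ij}Y_j^T$. Here $c=1$ in the directed model and $c=2$ in the undirected model. By the Cauchy--Schwarz inequality, the squared modulus of the conditional expectation is at most
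\[
\EE\prod_{i\in J_1}\big|\EE_{X_i}\ee(X_iw_i)\big|,\qquad w_i=c\sum_{j\in J_2}S_{ij}(Y_j-Y_j')^T,
\]
where the $Y_j'$ are independent copies of the $Y_j$.

If $w_i\ne0$, then $X_iw_i$ takes each value with probability at most $1-\tau$, so the corresponding factor is at most $1-\tau/q^2$. For $J\subseteq J_1$, the linear part of the map from $(Y_j)_{j\in J_2}$ to $(w_i)_{i\in J}$ contains $cQ_{JJ_2}$ as a submatrix, so it has rank at least $|J|$. By Lemma \ref{odl}, all these $w_i$ vanish with probability at most $(1-\tau)^{|J|/h}\le(1-\tau^2)^{|J|}$. Expanding the product gives
\[
\EE\prod_{i\in J_1}\Big(1-\frac{\tau}{q^2}+\frac{\tau}{q^2}\mathbf 1_{w_i=0}\Big)\le\Big(1-\frac{\tau^3}{q^2}\Big)^{|J_1|},
\]
which proves (\ref{bias}).

For (i), sum (\ref{bias}) over the at most $q^{h^2\sqrt N}$ nontrivial characters. For (ii), use Fourier inversion on the space of functionals with $\deg u_\ell<d_0$. It bounds the probability by $q^{1-d_0}+\exp(-N/\log^7N)$.
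\end{proof}

By (\ref{schur}) and part (i), if $L_k$ is tame, $g$ is coprime to $\chi_k$ and $\deg g\le\sqrt N$, then
\begin{equation}\label{div}
\PP\big(g\text{ divides }\chi_{k+1}\,\big|\,L_k\big)\le2q^{-\deg g}.
\end{equation}

\begin{lemma}\label{coprime}
We have $\displaystyle\lim_{q\to\infty}\limsup_{N\to\infty}\PP\big(\gcd(\chi_{N-1},\chi_N)\ne1\big)=0$.
\end{lemma}

\begin{proof}
Let $q>64$. For $\lambda$ of degree $d$, let $c_k$ be the corank of $\lambda I-L_k$, so that $|c_{k+1}-c_k|\le1$. Call the step from $k$ to $k+1$ a \emph{stall} if $c_{k+1}\ge c_k\ge1$. Given a tame $L_k$ with $c_k\ge1$, a stall has probability at most
\[
\pi_d=4\min\{(1-\eta)^d,1/q\}.
\]
To see this, take right and left eigenvectors $v,v'$ over $\Fq(\lambda)$. The corank falls unless $x^Tv=0$ or $v'y=0$. If $x^Tv=0$, then $x$ annihilates the $d$ Frobenius conjugates of $v$. These belong to distinct eigenvalues and are independent, so Lemma \ref{odl} gives the bound $(1-\eta)^d$. Also, some $\Fq$-linear functional on $\Fq(\lambda)$ is nonzero on at least $\sqrt N/2$ entries of $v$. So (\ref{bit}) gives the bound $1/q+e^{-c_0\sqrt N/2}\le2/q$. The same bounds hold for $v'y=0$.

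By Lemma \ref{tame}, we may intersect all events with the event that every $L_k$ is tame. Suppose $\lambda$ is a root of both $\chi_{N-1}$ and $\chi_N$, and put $k_0=\lceil N/2\rceil$.

If $c_k\ge1$ for all $k\ge k_0$, then $\lambda$ is one of at most $N$ eigenvalues of $L_{k_0}$. Since $c_{k_0}\le\log^2N$, at least a third of the later steps are stalls. This has probability at most $N(2(4/q)^{1/3})^{N-k_0}=o(1)$.

Otherwise, let $k=N-1-j$ be the last index with $c_k=0$, where $j\ge1$. Then $c_{k+1}=1$, and at least half of the last $j$ steps are stalls. Given $L_{k+1}$ and $\lambda$, this has probability at most $(2\sqrt{\pi_d})^j$. Given a tame $L_k$, the expected number of roots of $\chi_{k+1}$ of degree $d$ that are not roots of $\chi_k$ is at most $2$ for $d\le\sqrt N$, by (\ref{div}). It is always at most $N$. Summing over $j$ and $d$ gives the bound
\[
8\sum_{d\ge1}\sqrt{\pi_d}+4N\sum_{d>\sqrt N}\sqrt{\pi_d}.
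\]
The second term is $o(1)$. The first tends to zero as $q\to\infty$, by dominated convergence.
\end{proof}

Let $P\in\Fq[z,w]$ be nonzero and symmetric, of total degree at most $r<q$. A \emph{resonant pair} of $L_N$ is a pair $(\lambda,\mu)$ such that $P(\lambda,\mu)=0$ and $(t-\lambda)(t-\mu)$ divides $\chi_N$.

Call $\lambda$ \emph{exceptional} if $P(\lambda,\cdot)\equiv0$. There are at most $r$ exceptional elements, each of degree at most $r$. If $\lambda$ is not exceptional, at most $r$ elements $\mu$ satisfy $P(\lambda,\mu)=0$, and each has degree at most $r\deg\lambda$.

Call $\lambda$ \emph{self-resonant} if $P(\lambda,\mu)=0$ for a conjugate $\mu\ne\lambda$. If $\lambda$ has degree $d$, symmetry of $P$ then gives $P(\lambda,\lambda^{q^j})=0$ for some $1\le j\le d/2$. The polynomial $P(t,t^{q^j})$ is nonzero because $q>r$, and it has degree at most $rq^j$. Hence at most $2rq^{\lfloor d/2\rfloor}$ elements of degree $d$ are self-resonant.

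Pairs of small degree will be counted using (\ref{div}). Pairs of large degree are too numerous for a union bound. We treat them by constructing many correlated copies of the last node, and one polynomial that vanishes at the resonant pairs of all the copies.

\begin{lemma}\label{large}
Call a resonant pair \emph{large} if both members have degree greater than $d_0$ and neither is a root of $\chi_{N-1}$. Whp $L_N$ has no large resonant pair.
\end{lemma}

\begin{proof}
Put $k=N-1$ and fix a tame $L_k$. All estimates below are uniform in $L_k$.

\emph{Step 1: a cube of copies.} Let $K=2\lceil2\log_2N\rceil$ and $T=2^K$, so that $N^4\le T\le4N^4$. For each $i\le k$, independently choose an affine function of $\epsilon\in\{0,1\}^K$ as follows. Each of the $2K$ functions $\epsilon_j$ and $1-\epsilon_j$ has probability $\eta/(2K)$. The constants $1$ and $0$ have probabilities $\theta-\eta/2$ and $1-\theta-\eta/2$.

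Let the rows of $X$ be the coefficient vectors of these functions, of length $h=K+1$. Let $Y=X$ in the undirected model, and let $Y$ be an independent copy otherwise. The possible rows affinely span $\Fq^h$, and each has probability at least $\tau$, so Lemma \ref{equi} applies. Put $\hat\epsilon=(1,\epsilon_1,\dots,\epsilon_K)^T$. Define $L^\epsilon$ by (\ref{schur}) with $x=X\hat\epsilon$ and $y=Y\hat\epsilon$. Every $L^\epsilon$ has the conditional law of $L_N$.

Let $\Sigma(t)$ be the vector $\Gamma(t)$ of Lemma \ref{equi}, with $t$ subtracted from the coefficient of the square of the first variable. It has $\nu=h(h+1)/2$ entries. Let $l_\epsilon$ be the nonzero linear form that evaluates a quadratic form at $\hat\epsilon$. Then
\begin{equation}\label{lin}
\det(tI-L^\epsilon)=-\chi_k(t)\,l_\epsilon(\Sigma(t)).
\end{equation}

\emph{Step 2: an auxiliary polynomial.} Put $D=2\nu\sqrt T$. Since
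\[
\binom{D+2\nu}{2\nu}>T\binom{D+2\nu-2}{2\nu-2},
\]
there is a nonzero polynomial $\Theta(u,v)$ over $\Fq$, in $2\nu$ variables and of degree at most $D$, whose restriction to each of the $T$ subspaces $l_\epsilon(u)=l_\epsilon(v)=0$ is the zero polynomial. Fix $\Theta$ independently of $X$ and $Y$. By (\ref{lin}), a large resonant pair $(\lambda,\mu)$ of any $L^\epsilon$ satisfies
\begin{equation}\label{aux}
\Theta(\Sigma(\lambda),\Sigma(\mu))=0\quad\text{if }\lambda\ne\mu,\qquad
\Theta(\Sigma(\lambda),\Sigma'(\lambda))=0\quad\text{if }\lambda=\mu,
\end{equation}
where $\Sigma'$ is the derivative.

\emph{Step 3: these equations have few solutions.} A large pair with $\lambda\ne\mu$ lies on an irreducible component $\mathcal C$, over $\Fb$, of the curve $P=0$. This component is not the diagonal. It is not a horizontal or vertical line, since neither member is exceptional.

On each such component choose a point $(\lambda_0,\mu_0)$, independently of $X$ and $Y$, with the following properties: $\lambda_0$ has degree $d_0$ and is not self-resonant, $\mu_0\ne\lambda_0$, and neither coordinate is exceptional or a root of $\chi_k$. This is possible because at least $q^{d_0}/2$ elements have degree $d_0$, all but $r$ of them occur as first coordinates on $\mathcal C$, and the other conditions exclude at most $2rq^{d_0/2}+O(N)$.

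The minimal polynomials $\phi,\psi$ of $\lambda_0,\mu_0$ are distinct, with degrees between $d_0/r$ and $rd_0$. By Lemma \ref{equi}(i) with $g=\phi\psi$, the pair $(\Sigma(\lambda_0),\Sigma(\mu_0))$ is within $o(1)$ of uniform on $\Fq(\lambda_0)^\nu\times\Fq(\mu_0)^\nu$. By the Schwartz--Zippel lemma, $\Theta$ vanishes there with probability at most $Dq^{-d_0/r}+o(1)=o(1)$.

For the second equation in (\ref{aux}), take any $\lambda_0$ of degree $d_0$ with $\chi_k(\lambda_0)\ne0$, and let $g=\phi^2$. The map $u\mapsto(u(\lambda_0),u'(\lambda_0))$ is a bijection from $\Fq[t]/(\phi^2)$ to $\Fq(\lambda_0)^2$, so the same argument applies.

Thus whp neither equation holds identically on any of the relevant curves. After clearing denominators, both have degree $O(DN)$. By B\'ezout's theorem, whp there is a set $Z$ of size $O(DN)$ that contains the first member of every large resonant pair of every $L^\epsilon$.

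\emph{Step 4: different copies use different elements of $Z$.} Let $\epsilon\ne\epsilon'$, and condition on $L^\epsilon$. The entries of $X\hat\epsilon'$ remain independent, and each takes both values $0$ and $1$ with probability at least $\eta/(2K)\ge\tau$. The same holds for $Y\hat\epsilon'$, independently in the directed model. Apply Lemma \ref{equi}(ii) to each irreducible factor of $\det(tI-L^\epsilon)$ that has degree greater than $d_0$ and is coprime to $\chi_k$. Outside an event of probability at most $T^2Nq^{2-d_0}=o(1)$, no two copies share such a factor.

Consequently, whp at most $|Z|=O(DN)=o(T)$ of the $T$ copies have a large resonant pair. The expected proportion of such copies is therefore $o(1)$. This expectation equals the conditional probability that $L_N$ has a large resonant pair. Lemma \ref{tame} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonres}]
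The eigenvalues of $L$ are algebraic integers. Expand the coefficients of $P$ in a basis of their span over $\overline{\mathbb Q}$. Each component polynomial vanishes at every algebraic zero of $P$. Take a nonzero component, form the product of its Galois conjugates, and multiply the result by its image under $z\leftrightarrow w$. After scaling, we may thus assume that $P$ is symmetric with coprime integer coefficients. Let $r\ge1$ bound its degree, and take a prime $q>\max\{r,64\}$.

Reduce modulo a maximal ideal above $q$ in the ring of algebraic integers. A relation $P(\lambda_i,\lambda_j)=0$ with $i\ne j$ gives a resonant pair of $L_N$. A left eigenvector vanishing at node $N$ restricts to a left eigenvector of the leading block of order $N-1$, and so gives a common root of $\chi_N$ and $\chi_{N-1}$.

By Lemmas \ref{tame}, \ref{coprime} and \ref{large}, it remains to bound the probability that $L_{N-1}$ is tame, $\chi_N$ is coprime to $\chi_{N-1}$, and there is a resonant pair $(\lambda,\mu)$ with $d=\deg\lambda\le\deg\mu$ and $d\le d_0$. There are three cases, each bounded by (\ref{div}).
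\begin{enumerate}[(i)]
\item The element $\lambda$ is exceptional. This has probability at most $2r/q$.
\item The element $\lambda$ is self-resonant. This has probability at most $\sum_{d\ge2}4rq^{\lfloor d/2\rfloor-d}$.
\item Neither holds. Then $\lambda$ and $\mu$ are equal or not conjugate, so the product of their minimal polynomials divides $\chi_N$. Its degree lies between $2d$ and $(r+1)d_0\le\sqrt N$. There are at most $rq^d$ pairs for each $d$, so the probability is at most $\sum_{d\ge1}2rq^{-d}$.
\end{enumerate}
The total is at most an absolute constant times $r/q$. Let $N\to\infty$, and then $q\to\infty$.
\end{proof}

\section{Conclusions}\label{concl}

For large networks of identical MIMO nodes, two properties of the node settle the assembly problem raised by the examples of \cite{WCWT}. Admissibility decides whether a controllable network exists, and the density $\rho$ gives the exact least number of drivers. Tuning weights and placing drivers cannot improve on a random unweighted graph with a prescribed driver set.

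The lower bound holds for every size and every topology matrix, including Laplacians. Sufficiency has been proved only as $N\to\infty$, for a fixed node, a fixed edge probability and adjacency coupling. We give no rate of convergence and no bound on control energy. Whether the same threshold holds for random Laplacians, and how it changes on sparse graphs, are not settled here.

\end{document}
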